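# The Gradient Complexity of Certified Unlearning under Łojasiewicz Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified unlearning is useful only if it costs less than retraining. We determine how much less it can cost for smooth non-convex losses that satisfy a Łojasiewicz inequality of exponent $\alpha\in(1,2]$, where $\alpha=2$ is the Polyak–Łojasiewicz (PL) condition. Let $r_f$ be the forget fraction, $d$ the dimension and $\kappa$ the condition number. For small target risk and constant $\varepsilon$, the optimal ratio between the gradient costs of $(\varepsilon,\delta)$-unlearning and of retraining is, up to logarithmic factors,

$$\min\Big\{1,\ \kappa^2\min\{r_f,\ d\,r_f^2\}^{\alpha-1}\Big\}.$$

The dimension-free branch is attained by *exact* unlearning, with no increase in training cost beyond logarithmic factors. The lower bound holds for every first-order method, even with unlimited memory, access to the forget set and any polynomial training budget. It requires $\kappa$ and $d$ to exceed a polylogarithmic threshold. Its proof builds a well-conditioned PL function whose approximate minimizers all record a fingerprint of the data.

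## 1. Introduction

Machine unlearning removes a *forget set* from a trained model. The result should be accurate on the remaining *retain set*, should be distributed as if the forget set had never been used, and should be cheaper to obtain than a retrained model. The standard formalization of the second requirement is $(\varepsilon,\delta)$-unlearning (Ginart et al., 2019).

Van Waerebeke et al. (2025) proposed to measure the third requirement by the ratio between the numbers of gradients needed to unlearn and to retrain. For strongly convex losses, the Variance-Reduced Unlearning algorithm (VRU) of Van Waerebeke et al. (2026) uses forget set gradients to reach a ratio of order $\kappa^3d\,r_f^2$, at any target accuracy. Its authors ask whether this extends to conditions closer to neural network training, such as the PL inequality. Their work also leaves open whether the factor $d$ is needed, and it assumes that training returns an exact minimizer.

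Without strong convexity, the argument behind VRU fails. Minimizers are no longer unique, and the choice among them can itself reveal the forget set. Moving to a nearby minimizer of the retain loss may therefore erase nothing. We quantify how far an unlearning method must move, and what this costs.

**Contributions.** We assume only smoothness, bounded gradients and a Łojasiewicz inequality.

- We introduce Laddered Variance Reduction (LVR). It trains at the optimal rate and unlearns *exactly*, in any dimension, at a fraction $\tilde O(\kappa^2r_f^{\alpha-1})$ of the retraining cost.
- We give an $(\varepsilon,\delta)$ variant with fraction $\tilde O(\kappa^2(d\,r_f^2/\varepsilon^2)^{\alpha-1})$. For $\alpha=2$, this achieves the rate of VRU without convexity and without an exact minimizer, and saves a factor $\kappa$.
- We prove that the better of these two bounds is optimal in $r_f$, $d$, $\kappa$ and the target risk simultaneously, for every $\alpha$. In particular, for high-dimensional PL losses, unlearning beats retraining precisely when $r_f\ll1/\kappa^2$, up to logarithmic factors.

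## 2. Related Works

*Complexity guarantees for unlearning mostly rely on convexity.* This includes perturbed fine-tuning (Neel et al., 2021), VRU, the second-order method of Doikov and Koloskova (2026), and the utility bounds of Regehr et al. (2026). The lower bound of Van Waerebeke et al. (2025) applies to methods that start from the minimizer and cannot query the forget set. Ours has neither restriction, but concerns a larger class of losses.

*Non-convex methods certify erasure, but their optimal cost was unknown.* Chien et al. (2024) and Koloskova et al. (2025) certify noisy gradient methods. Mu and Klabjan (2025) rewind to a checkpoint and give utility bounds under PL, with a noise level that contains a factor exponential in the number of steps. We know of no earlier matching upper and lower bounds on the cost of unlearning under a Łojasiewicz inequality.

*Our algorithm combines several existing ideas.* Resampling deleted indices and restarting from the first affected step is due to Ullah et al. (2021). Ullah and Arora (2023) combine exact unlearning with variance reduction for convex problems. Our inner loop is SPIDER (Fang et al., 2018), with stages, normalized steps and a stopping rule as in the private method of Menart et al. (2024). Variance reduction was already known to give the training rate we use (Fatkhullin et al., 2022), and nested anchors appear in Zhou et al. (2018). The correction by subsampled forget gradients comes from VRU. What we add is the organization of the anchors by scale, which makes the likely recomputations cheap and the expensive ones unlikely.

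*Our lower bound draws on privacy and geometry.* It ends with a tracing argument in the style of fingerprinting (Bun et al., 2014). It also uses a positive-reach argument (Federer, 1959) and the shadowing property of expanding maps. The construction that enforces a computation inside a PL function (Lemma B.2) is, to our knowledge, new.

## 3. Problem Statement

A dataset $S=(\xi_i)_{i\in I}$ defines the risk $\mathcal L_S(\theta)=|I|^{-1}\sum_i\ell(\theta,\xi_i)$ on $\mathbb R^d$, with finite infimum $\mathcal L_S^*$. A request is a set $U\subset I$ with $|U|\le r_f|I|$ and $r_f\le1/2$, chosen independently of the algorithm's randomness. We write $S_r$ for the retained records. Algorithms access the data through *queries* $(i,\theta)\mapsto(\ell(\theta,\xi_i),\nabla\ell(\theta,\xi_i))$, and cost means the number of queries.

Fix $\beta,L,e_0>0$, an exponent $\alpha\in(1,2]$ and a target excess risk $e\in(0,e_0]$.

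**Assumption 3.1 (Loss regularity).** Each $\ell(\cdot,\xi_i)$ is $\beta$-smooth. Whenever $\mathcal L_S(\theta)\le\mathcal L_S(0)$, we have $\|\nabla\ell(\theta,\xi_i)\|\le L$ for all $i$, and

$$\mathcal L_S(\theta)-\mathcal L_S^*\le\max\big\{e_0(\|\nabla\mathcal L_S(\theta)\|/L)^\alpha,\ e/2\big\}.\tag{1}$$

An instance $(S,U)$ is *admissible* if both $S$ and $S_r$ satisfy Assumption 3.1. The term $e/2$ exempts points that are already accurate. If (1) holds without it, the instance is *strictly admissible*.

We set $\kappa=2\beta e_0/L^2$ and assume $\kappa\ge1$, increasing $\beta$ if needed. For a $\mu$-PL risk, $\alpha=2$, $e_0=L^2/(2\mu)$ and $\kappa=\beta/\mu$.

**Definition 3.2 (Unlearning scheme).** A scheme has two procedures. *Training* does not know $U$ and returns a model and an arbitrary state. *Unlearning* receives the state and $U$, may query any record, and returns a model $\hat\theta$.

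- The scheme is *accurate* if $\mathbb E[\mathcal L_{S_r}(\hat\theta)]-\mathcal L^*_{S_r}\le e$ on admissible instances.
- It is *$(\varepsilon,\delta)$-unlearning* if there is a law $\nu$, depending only on $S_r$, such that on admissible instances and for every measurable $A$,
$$\mathbb P[\hat\theta\in A]\le\exp(\varepsilon)\nu(A)+\delta,\qquad\nu(A)\le\exp(\varepsilon)\mathbb P[\hat\theta\in A]+\delta.$$
- It is *exact* if the updated model and state jointly have the law produced by training on $S_r$.

**Notation.** We write

$$\Gamma=(e_0/e)^{2/\alpha},\qquad\bar\Gamma=\Gamma+\kappa^2\Gamma^{2-\alpha},\qquad\mathcal R(r)=\min\{1,\kappa^2r^{\alpha-1}\},\qquad\bar r=\min\{r_f,d\,r_f^2\}.$$

For small $e$, namely when $\kappa^2\le\Gamma^{\alpha-1}$, we have $\bar\Gamma\le2\Gamma$, and $\Gamma$ is the cost of retraining (Corollary 4.4). The symbol $\tilde O$ hides powers of the logarithms of $\kappa$, $\Gamma$, $1/r_f$ and $1/\delta$. The map $\mathrm{clip}_R$ is the projection onto the ball of radius $R$.

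## 4. Main Results

We describe LVR (Section 4.1), bound its cost (Section 4.2) and compare it with earlier methods (Section 4.3). Section 4.4 gives the matching lower bound. Proofs are in the appendices.

### 4.1 Introducing the LVR Algorithm

Training has $K=\lceil\alpha^{-1}\log_2(2e_0/e)\rceil$ stages. Stage $k\in\{0,\dots,K-1\}$ moves from a checkpoint $\theta_k$ to $\theta_{k+1}$. Its gradient scale and step budget are

$$g_k=2^{-k}L,\qquad T_k=\lceil16\kappa\,2^{(2-\alpha)k}\rceil.$$

A *batch* consists of a radius $R$ and $B$ independent uniform indices $i_1,\dots,i_B$. Its value at endpoints $(\theta,\theta')$ is

$$\frac1B\sum_{l=1}^B\mathrm{clip}_R\big(\nabla\ell(\theta',\xi_{i_l})-\nabla\ell(\theta,\xi_{i_l})\big).$$

With a polylogarithmic integer $\Lambda$ fixed in Appendix A, stage $k$ owns two kinds of batches.

- For $0\le j\le k$, *rung* $(j,k)$ has endpoints $(\theta_{j-1},\theta_j)$, radius $R_j$ and size $\lceil\Lambda R_j^2/g_k^2\rceil$. Here $\nabla\ell(\theta_{-1},\cdot):=0$, $R_0=L$, and $R_j=\min\{2L,T_{j-1}g_{j-1}/4\}$ for $j\ge1$.
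- Each of $T_k$ *step batches* has radius $g_k/4$ and size $\Lambda T_k$.

The rungs of stage $k$ telescope to an estimate of $\nabla\mathcal L_S(\theta_k)$.

> **Algorithm 1 (LVR training).**
> 1. Draw the indices of all batches. Set $\theta_0=0$.
> 2. For $k=0,\dots,K-1$:
>    - Set $\theta=\theta_k$ and let $u$ be the sum of rungs $(0,k),\dots,(k,k)$.
>    - Repeat at most $T_k$ times, stopping as soon as $\|u\|\le3g_k/8$: set $\theta'=\theta-\frac{g_k}{4\beta}\frac u{\|u\|}$, add to $u$ the next step batch at $(\theta,\theta')$, and set $\theta=\theta'$.
>    - Set $\theta_{k+1}=\theta$.
> 3. Return $\theta_K$. Store the indices, checkpoints and rung values.

> **Algorithm 2 (LVR unlearning).**
> 1. Replace every stored index that lies in $U$ by a fresh uniform index from $I\setminus U$.
> 2. Let $k^*$ be the first stage that owns a replaced index, or $K$ if there is none. Keep $\theta_0,\dots,\theta_{k^*}$.
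> 3. Repair each rung $(j,k)$ with $j\le k^*\le k$: subtract the terms of the forgotten indices and add those of their replacements.
> 4. Rerun stages $k^*,\dots,K-1$, using the repaired rungs and evaluating their other batches afresh.

**Why unlearning is cheap.** Early stages move far but read few records, so they rarely meet the forget set. Late stages read many records but move little, so the gradient differences across them are small and cheap to estimate again. The rungs prevent a late change from invalidating the expensive estimates attached to early checkpoints.

### 4.2 Cost of Unlearning with LVR

**Theorem 4.1 (Exact unlearning).** *LVR is accurate and exact. Training costs $\tilde O(\bar\Gamma)$ queries, and unlearning costs*

$$\tilde O\big(\mathcal R(r_f)\,\bar\Gamma\big)$$

*queries in expectation. The state consists of $O(K^2)$ vectors and $\tilde O(\bar\Gamma)$ indices.*

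**Proof sketch.** Stage $k$ moves a distance $O(s_kL/\beta)$, where $s_k=\kappa2^{-(\alpha-1)k}$. When $s_k\le1$, redoing the work that depends on this stage costs about $s_k^2\bar\Gamma$. This happens with probability about $\min\{1,r_f4^k\}$. The product is at most $\kappa^2r_f^{\alpha-1}\bar\Gamma$ at every scale.

Exactness of the state allows any non-adaptive sequence of requests, and $r_f$ need not be known in advance. In lower dimension, noise lets us keep more of the early stages.

**Theorem 4.2 (Approximate unlearning).** *For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, there is an accurate $(\varepsilon,\delta)$-unlearning scheme with training cost $\tilde O(\bar\Gamma+r_f^{-2})$ and expected unlearning cost*

$$\tilde O\big(\mathcal R(d\,r_f^2/\varepsilon^2)\,\bar\Gamma\big).$$

In both theorems, $\nu$ is the law of the scheme's own training procedure on $S_r$.

### 4.3 Improvement Over Existing Methods

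For $\alpha=2$ and small $e$, the rates compare as follows, up to logarithmic factors.

| Method | Losses | Guarantee | Unlearning cost |
|---|---|---|---|
| Retraining | PL | exact | $e_0/e$ |
| VRU | strongly convex | $(\varepsilon,\delta)$ | $\kappa^3d\,r_f^2\varepsilon^{-2}\,e_0/e$ |
| Theorem 4.2 | PL | $(\varepsilon,\delta)$ | $\kappa^2d\,r_f^2\varepsilon^{-2}\,e_0/e$ |
| Theorem 4.1 | PL | exact | $\kappa^2r_f\,e_0/e$ |

The access models differ. VRU is handed an exact minimizer, whereas LVR runs its own training and keeps a state.

As an example, delete one of $n$ records, with $\Gamma=n$ and $\kappa^2\le n^{\alpha-1}$. Exact unlearning then costs $\tilde O(\kappa^2n^{2-\alpha})$ queries in any dimension. Under PL, this is $\tilde O(\kappa^2)$.

### 4.4 A Lower Bound for Every First-Order Method

**Theorem 4.3 (Lower bound).** *There is an absolute constant $C$ with the following property. Let $Q\ge1$ and $\lambda=2+\log(Q\Gamma/r_f)$, and suppose that*

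$$\min\{\kappa,\ d,\ \bar r\,\Gamma\}\ge\lambda^C,\qquad\varepsilon\le1,\qquad\delta\le1/2.$$

*Every accurate $(\varepsilon,\delta)$-unlearning scheme that trains with at most $Q$ queries has expected unlearning cost at least*

$$\lambda^{-C}\,\mathcal R(\bar r)\,\Gamma$$

*on some admissible instance. If $d\ge\lambda^C\Gamma^2/r_f$, the same holds with strictly admissible instances only.*

**Proof sketch.** Groups of records hold secret bits, and part of any accurate model approximates the vector of these bits. We force another part, the *address*, to contain a highly amplified encoding of such an approximation. Each address carries its own mean estimation problem, which the model must also solve.

Training can solve these problems only near polynomially many addresses. Every such address that is accurate reveals most of the bits of a random forget set. Unlearning must therefore pick a new address and pay for a new estimation problem.

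The main difficulty is that amplification normally destroys the PL constant. We avoid this by keeping two copies of the computation, driven by a clock variable. One copy is erased and rewritten while the other stays valid, and advancing the clock always gives a descent direction.

**Corollary 4.4 (Optimal complexity ratio).** *Fix $\varepsilon\in(0,1]$, and let $\delta\in(0,1/2]$ and $\kappa^2\le\Gamma^{\alpha-1}$. Let $Q$ be at least the training cost in Theorem 4.2. Up to logarithmic factors, including powers of $\log Q$:*

1. *Under the hypotheses of Theorem 4.3, the minimax costs of retraining and unlearning are $\Gamma$ and $\mathcal R(\bar r)\Gamma$, respectively.*
2. *If $\bar r\,\Gamma$ is below a suitable inverse polylogarithm, unlearning needs no queries.*

The second part shows that the condition on $\bar r\,\Gamma$ in Theorem 4.3 is necessary, up to logarithmic factors.

### 4.5 Discussion

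For $d\ge1/r_f$, exact unlearning of the entire state is as cheap as the weak guarantee $(\varepsilon,\delta)=(1,1/2)$ on the model alone, up to logarithmic factors. For smaller $d$, the factor $d$ familiar from VRU cannot be removed on our class, even with polynomial precomputation.

All iterates stay within distance $5K\kappa L/\beta$ of the origin, so the upper bounds use Assumption 3.1 only on that ball. Local PL inequalities of this kind are known for wide networks (Liu et al., 2022), but their condition numbers can be large. When $\kappa^2r_f\ge1$ in high dimension, Theorem 4.3 shows that any polynomial speedup must use more structure than smoothness and PL.

## 5. Conclusion

We have determined the gradient complexity of certified unlearning under Łojasiewicz inequalities, up to logarithmic factors. Variance reduction gives a speedup without convexity, and no first-order scheme with polynomial training cost can substantially improve it.

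The results are theoretical and have several limits. Requests are non-adaptive. Theorem 4.2 handles one request and protects the model, not the stored state, and we have not shown its dependence on $\varepsilon$ to be optimal. The lower bound needs $\kappa$ and $d$ to be at least polylogarithmic. Below the dimension threshold in the last sentence of Theorem 4.3, it uses the tolerance $e/2$ in (1).

## Appendix A. Proofs of the Upper Bounds

We use the inequality of Pinelis (1994): a Euclidean martingale started at $0$, with increments of norm at most $a_i$, satisfies

$$\mathbb P\big[\max_t\|M_t\|\ge a\big]\le2\exp\Big(-\frac{a^2}{2\sum_ia_i^2}\Big).\tag{2}$$

It also holds for independent increments $\mathcal N(0,a_i^2I/d)$, since these are weak limits of sums of independent vectors uniform on spheres.

Set $p=e/(288K^2\kappa e_0)$ and $\Lambda=\lceil4096K\log(4K/p)\rceil$.

### A.1 Accuracy

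**Lemma A.1.** *Under Assumption 3.1, Algorithm 1 has excess risk at most $e/2$ with probability at least $1-p$, and at most $36K^2\kappa e_0$ always. This remains true if each batch of radius $R$ and size $B$ receives independent noise $\mathcal N(0,R^2I/(Bd))$, and if batches are then enlarged without changing this noise.*

*Proof.* The batches of stage $k$ satisfy $\sum R^2/B\le2Kg_k^2/\Lambda$. Centering each clipped term at its conditional mean gives a martingale with increments at most $2R/B$. By (2), its partial sums stay below $g_k/16$ except with probability $2\exp(-\Lambda/(4096K))$. The same holds for the noise. With probability at least $1-p$, both bounds hold in all stages. Work on this event.

We show by induction that the risk never increases, and that $\theta_k$ has excess risk at most $\max\{e_02^{-\alpha k},e/2\}$. For $k=0$, this follows from (1). For $k<K$, the maximum equals $e_02^{-\alpha k}$.

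Stage $j-1$ moves at most $T_{j-1}g_{j-1}/(4\beta)$. As long as the iterates are in the initial sublevel set, smoothness and the gradient bound therefore make all clipping inactive. The conditional means then telescope, so $\|u-\nabla\mathcal L_S(\theta)\|\le g_k/8$.

A step is taken only when $\|u\|>3g_k/8$. It decreases the risk by more than

$$\frac{g_k}{4\beta}\cdot\frac{g_k}4-\frac\beta2\Big(\frac{g_k}{4\beta}\Big)^2=\frac{g_k^2}{32\beta}.$$

Since $T_kg_k^2/(32\beta)\ge e_02^{-\alpha k}$, the stage stops before taking $T_k$ steps. At that point $\|\nabla\mathcal L_S\|\le g_k/2$, and (1) completes the induction. Finally, $e_02^{-\alpha K}\le e/2$.

On every outcome, $\|\theta_K\|\le\sum_kT_kg_k/(4\beta)\le5K\kappa L/\beta$. Smoothness then bounds the excess risk by $e_0+10Ke_0+25K^2\kappa e_0$. ∎

### A.2 Proof of Theorem 4.1

The state is a deterministic function of the indices and of the records they select. After replacement, the indices are independent and uniform on $I\setminus U$. Algorithm 2 computes exactly the state that Algorithm 1 would produce from them, which proves exactness. Lemma A.1 gives expected excess risk at most $5e/8$.

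Put $s_k=\kappa2^{-(\alpha-1)k}$. Then $T_k=O(s_k2^k)$, $R_{k+1}=O(L\min\{1,s_k\})$ and $4^K=O(\Gamma)$. Since $T_k$ is nondecreasing, stages $0,\dots,k$ own

$$n_k=\tilde O\big(\max\{1,s_k^2\}\,4^k\big)$$

indices. In particular $n_{K-1}=\tilde O(\bar\Gamma)$, which bounds the training cost.

Charge to stage $k$ its step batches and all rungs $(k+1,k')$. Their total size is

$$c_k=\tilde O\big(s_k^24^k+\min\{1,s_k^2\}\Gamma\big)=\tilde O\big(\min\{1,s_k^2\}\bar\Gamma\big).$$

Here we used that $s_k^24^k$ is both $O(s_k^2\Gamma)$ and $O(\bar\Gamma)$. The batches evaluated afresh are those charged to stages $k\ge k^*$. A repair costs four queries per replaced index, and $\mathbb P[k^*\le k]\le\min\{1,r_fn_k\}$. The expected cost is thus at most

$$4r_fn_{K-1}+2\sum_k\min\{1,r_fn_k\}\,c_k.\tag{3}$$

For any $r\in(0,1]$, the inequality $\min\{1,a\}\le a^{\alpha-1}$ gives

$$\min\big\{1,r\max\{1,s_k^2\}4^k\big\}\,\min\{1,s_k^2\}\le s_k^2\min\{1,r4^k\}\le\kappa^2r^{\alpha-1}.\tag{4}$$

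The left side is also at most $1$, and $r\le\mathcal R(r)$. Hence (3) is $\tilde O(\mathcal R(r_f)\bar\Gamma)$. ∎

### A.3 Proof of Theorem 4.2

Let $r=d\,r_f^2/\varepsilon^2$. If $r\ge r_f$, use Theorem 4.1. Otherwise, assume $\delta\le p$, which affects only logarithmic factors. With $C$ a large constant, set

$$\Lambda'=C\log(n_{K-1}/\delta),\qquad H=CK^2\Lambda'^2.$$

Let $k^*$ now be the first stage with $Hrn_k>1$, or $K$ if there is none. Call the earlier stages *frozen*. Below, $B$ always denotes the original size of a batch.

**Training.** Add to each batch Gaussian noise of coordinate variance $\sigma^2=R^2/(Bd)$. Enlarge each frozen batch to at least $\Lambda'/r_f$ indices. If $k^*>0$, then $T_{k^*-1}^2\le n_{k^*-1}\le1/r\le r_f^{-2}$. There are thus $\tilde O(1/r_f)$ frozen batches, and the extra cost is $\tilde O(r_f^{-2})$.

**Unlearning.** Replace the forgotten indices, but keep the checkpoints of the frozen stages. Consider a rung $(j,k)$ with $j\le k^*\le k$ that has $B_f$ replaced indices, and set $B_s=\lceil H(1+rB)\rceil$.

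- If $B_f\le B_s$, repair it exactly.
- Otherwise, sample $B_s$ of the replaced positions uniformly with replacement. Add $B_f/B$ times the average of their corrections, each being the new term minus the old one.

Then rerun stages $k\ge k^*$, with fresh noise for the batches that are evaluated afresh.

**Cost.** If $k^*=K$, there are no queries. Otherwise $Hrn_{K-1}>1$, so the repairs cost $\tilde O(r\bar\Gamma)$. Each rerun stage satisfies $\min\{1,Hrn_k\}=1$. By (4), the total cost is $\tilde O(\mathcal R(r)\bar\Gamma)$.

**Indistinguishability.** We compare with training on $S_r$ using the new indices. For each batch, let $\Delta$ be its noiseless value in the unlearned run minus its noiseless value on the new indices, at the same endpoints. Only frozen batches and subsampled rungs can have $\Delta\ne0$.

By Chernoff's bound and (2), the following hold simultaneously except with probability $\delta/6$.

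- In each frozen batch, the replaced fraction is at most $3r_f$. Hence $\|\Delta\|\le6Rr_f$ and $\|\Delta\|^2/\sigma^2\le36\varepsilon^2rB$.
- Each subsampled rung has $B_f\le2r_fB+\Lambda'$. Since $B_f>B_s\ge2\Lambda'$, this gives $B_f\le4r_fB$. Its subsample is independent of its endpoints, and $\|\Delta\|=O(Rr_f\sqrt{\Lambda'/B_s})$. Hence $\|\Delta\|^2/\sigma^2=O(\varepsilon^2\Lambda'/H)$.

The frozen batches satisfy $\sum B\le1/(Hr)$, and there are at most $K^2$ rungs. For large $C$, these bounds on $\|\Delta\|^2/\sigma^2$ sum to at most $\varepsilon^2/(8\Lambda')$.

Define an auxiliary run that clips each $\Delta$ at its bound. It agrees with the real run except with probability $\delta/6$. The noise stored in a repaired rung is independent of the frozen stages, and all other computations that used it have been discarded.

Condition on all indices and subsamples. The auxiliary run and training on $S_r$ are then adaptive sequences of Gaussian draws with the same variances, whose conditional means differ by the clipped $\Delta$. Under either law, the log-likelihood ratio in its favor is a drift of at most $\varepsilon^2/(16\Lambda')$ plus a sub-Gaussian martingale with variance proxy $\varepsilon^2/(8\Lambda')$. It exceeds $\varepsilon$ with probability at most $\exp(-\Lambda')\le\delta/6$.

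Averaging over the indices and subsamples, and returning to the real run, gives $(\varepsilon,\delta)$-indistinguishability in both directions.

**Accuracy.** By Lemma A.1 and indistinguishability, the excess risk exceeds $e/2$ with probability at most $3p+\delta\le4p$. The deterministic bound of that lemma still applies, so the expected excess risk is at most $e$. ∎

## Appendix B. Proof of the Lower Bound

We use three classical results.

- **Kirszbraun (1934).** A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.
- **Johnson and Lindenstrauss (1984).** Any $n$ points of a Hilbert space admit a linear map to $\mathbb R^{O(\log n)}$ that multiplies each of their distances by a factor in $[1/2,1]$.
- **Lasry and Lions (1986).** If $f$ is Lipschitz and $\iota>0$, then the following function has an $O(1/\iota)$-Lipschitz gradient:
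$$\tilde f(u)=\sup_a\inf_{a'}\Big\{f(u+a+a')+\frac{\|a'\|^2}{4\iota}-\frac{\|a\|^2}{2\iota}\Big\}.\tag{5}$$

Throughout, $\tau=1/2400$, $N\ge2$ and $J=\lceil\log_2(8\sqrt N)\rceil$.

### B.1 An Amplifier That Tolerates Errors

**Lemma B.1.** *For some $m=O(NJ)$, there are $6$-Lipschitz maps $\Phi_1:\mathbb R^N\to\mathbb R^m$ and $\Phi_2,\dots,\Phi_J:\mathbb R^m\to\mathbb R^m$ with values in the unit ball, a set $\mathcal V\subset\mathbb R^m$, and a map $\mathrm{dec}:\mathcal V\to\mathbb R^N$, such that:*

1. *If $\|u_0\|\le2$ and $\|u_j-\Phi_j(u_{j-1})\|\le\tau$ for all $j$, then $u_J\in\mathcal V$ and $\|\mathrm{dec}(u_J)-u_0\|\le1/100$.*
2. *If $u,u'\in\mathcal V$ and $\|u-u'\|\le\tau$, then $\|\mathrm{dec}(u)-\mathrm{dec}(u')\|\le1/(4\sqrt N)$.*

*Proof.* Let $\Psi:\mathbb R^N\to\mathcal H$ be the Gaussian feature map, so that $\langle\Psi(y),\Psi(y')\rangle=\mathsf k:=\exp(-\|y-y'\|^2/2)$. Then

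$$\tfrac56\min\{1,\|y-y'\|\}\le\|\Psi(y)-\Psi(y')\|\le\|y-y'\|.\tag{6}$$

Since $1-\mathsf k^4\le4(1-\mathsf k)$, the map $\Psi(y)\mapsto\Psi(2y)$ is $2$-Lipschitz.

*Projection onto the image.* The vectors $\partial_i\Psi(y)$ are orthonormal. The component of $\Psi(y')-\Psi(y)$ normal to them has squared norm

$$2(1-\mathsf k)-\|y-y'\|^2\mathsf k^2\le2(1-\mathsf k)(1-\mathsf k^2)\le\|\Psi(y')-\Psi(y)\|^4.$$

Let $\mathcal T$ be the set of points within distance $1/8$ of $\Psi(\mathbb R^N)$. Each $a\in\mathcal T$ has a nearest point, because (6) makes minimizing sequences bounded in $\mathbb R^N$. If $\psi,\psi'$ are nearest points to $a,a'\in\mathcal T$, then $a-\psi$ and $a'-\psi'$ are normal vectors of norm at most $1/8$. The last display gives

$$\langle a-a',\psi-\psi'\rangle\ge\tfrac34\|\psi-\psi'\|^2.$$

The nearest point $\Psi(\pi(a))$ is therefore unique and $\frac43$-Lipschitz in $a$. Extend $a\mapsto\Psi(2\pi(a))$ to a $3$-Lipschitz map $\mathsf T$ on $\mathcal H$.

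*Dimension reduction.* Take a $\tau$-net of the ball of radius $2^{J+1}$ in $\mathbb R^N$, of size $\exp(O(NJ))$. Apply Johnson–Lindenstrauss to its image under $\Psi$, together with $0$. By Kirszbraun, this map and its inverse extend to a $1$-Lipschitz $\mathsf E:\mathcal H\to\mathbb R^m$ with $\mathsf E(0)=0$, and a $2$-Lipschitz $\mathsf D:\mathbb R^m\to\mathcal H$. For $\|y\|\le2^{J+1}$, we get $\|\mathsf D\mathsf E\Psi(y)-\Psi(y)\|\le3\tau$. Define

$$\Phi_1=\mathsf E\Psi,\qquad\Phi_j=\mathrm{clip}_1\circ\mathsf E\mathsf T\mathsf D\ \ (j\ge2),\qquad\mathcal V=\mathsf D^{-1}(\mathcal T),\qquad\mathrm{dec}(u)=2^{1-J}\pi(\mathsf Du).$$

For part 1, start from $y_1=u_0$. Suppose that $\|u_j-\mathsf E\Psi(y_j)\|\le\tau$ and $\|y_j\|\le2^{J+1}$. Then $\|\mathsf Du_j-\Psi(y_j)\|\le5\tau$. By (6), the point $y_j'=\pi(\mathsf Du_j)$ is within $12\tau$ of $y_j$. Set $y_{j+1}=2y_j'$, so that $\Phi_{j+1}(u_j)=\mathsf E\Psi(y_{j+1})$. Summing the errors gives

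$$\|2^{1-j}y_j'-u_0\|\le12\tau\sum_{i\le j}2^{1-i}\le1/100.$$

This keeps $y_{j+1}$ in the required ball for $j<J$, and proves part 1.

For part 2, the two nearest points are within $8\tau/3$. By (6), their parameters are within $1$, and $2^{1-J}\le1/(4\sqrt N)$. ∎

### B.2 Enforcing the Computation with a PL Function

Let $z$ consist of a *clock* $t\in\mathbb R$ and two *tapes*, each made of registers $u_1,\dots,u_J\in\mathbb R^m$. Write $w=(w^{(1)},w^{(2)})$ for the last registers of the two tapes. We call $w$ the *address*.

**Lemma B.2.** *There are an absolute constant $c>0$ and an $O(J)$-smooth function $G(x,z)\ge0$, with $x\in\mathbb R^N$ and $G(0,0)\le J$, such that:*

1. *$G\le O(J^3)\,\|\nabla_zG\|^2$ everywhere. In particular, $\inf_zG(x,z)=0$ for every $x$.*
2. *If $\|x\|\le2$ and $G(x,z)\le c$, then $\|w\|\le6$, and some $w^{(s)}\in\mathcal V$ satisfies $\|\mathrm{dec}(w^{(s)})-x\|\le1/100$.*

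*Proof.* We describe one tape, with $u_0=x$. The other is identical, with its clock shifted by $2J+2$.

*Schedule.* Let $I_j=[2j,2j+1]$. Define continuous piecewise linear functions of period $4J+4$ as follows.

- The function $a_j$ falls from $1$ to $0$ on $[0,1]$, is $0$ on $[1,2j]$, rises to $1$ on $I_j$, and is $1$ for the rest of the period.
- The function $\sigma_j$ falls from $\tau/2$ to $\tau/4$ on $I_j$. Elsewhere it rises at the constant rate $\nu_0=\tau/(16J+12)$.

At every time, at least one tape has all its $a_j$ equal to $1$. Set

$$\mathrm{res}_j=u_j-a_j(t)\Phi_j(u_{j-1}),\qquad f_j=\|\mathrm{res}_j\|-(1-a_j(t))-\sigma_j(t).$$

Both are $7$-Lipschitz in $(t,u_{j-1},u_j)$.

*Smoothing.* Let $\varrho=\tau/1000$, and define $\tilde f_j$ by (5) with $\iota=\varrho/42$. The optimizations in (5) can be restricted to $\|a\|\le14\iota$ and $\|a'\|\le28\iota$. So $\tilde f_j$ is $7$-Lipschitz and $O(1)$-smooth, and $|\tilde f_j-f_j|\le7\varrho$. Moreover, if $f_j$ decreases at rate at least $\nu_0$ along a fixed vector $V$ throughout the $2\varrho$-ball around a point, then $\langle\nabla\tilde f_j,V\rangle\le-\nu_0$ at that point.

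Let $\phi(0)=0$ and $\phi'(s)=\min\{s_+,1\}$. Define

$$G=\sum_{\text{tapes}}\sum_{j=1}^J\Big[\phi(\tilde f_j)+\tfrac12(\|u_j\|-2)_+^2\Big].$$

It is $O(J)$-smooth. Since $\tilde f_j\le\|u_j\|+1$, we have $G(0,0)\le J$.

For part 2, take the tape on which all $a_j=1$. If $c$ is small, it satisfies $\|\mathrm{res}_j\|\le\tau/2+7\varrho+\sqrt{2c}\le\tau$, and all registers of both tapes have norm at most $3$. Lemma B.1 applies.

*A descent direction.* Fix $(x,z)$. Let $V$ advance the clock at unit speed and leave $x$ fixed. On each tape, if the time is within $1/4$ of $I_j$ and $\tilde f_j>0$, let $V$ move $u_j$ with velocity $-8\,\mathrm{res}_j/\|\mathrm{res}_j\|$. All other registers stay fixed. At most one register per tape moves, so $\|V\|\le12$.

We claim that $\tilde f_j>0$ implies $\langle\nabla\tilde f_j,V\rangle\le-\nu_0$.

- Suppose the time is within $1/4$ of $I_j$. Then $u_j$ moves and $u_{j-1}$ does not. We have $\|\mathrm{res}_j\|\ge\tau/4-7\varrho=243\varrho$, and $\mathrm{res}_j$ varies by at most $14\varrho$ on the $2\varrho$-ball. On that ball, moving $u_j$ decreases $f_j$ at rate at least $4$. Advancing the clock increases it at rate at most $3$.
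- Otherwise $u_j$ is fixed, and on the ball $a_j'\le0$ and $\sigma_j'=\nu_0$. If $u_{j-1}$ moves, then $a_j=0$ on the ball, so this motion has no effect. In all cases $\|\mathrm{res}_j\|$ grows at rate at most $-a_j'$, which the term $-(1-a_j)$ cancels. The term $-\sigma_j$ gives the required decrease.

The terms $(\|u_j\|-2)_+^2$ do not increase along $V$, since a moving register heads toward a point of the unit ball. With $g=\|\nabla_zG\|$, we obtain

$$\sum\phi'(\tilde f_j)\le12g/\nu_0=O(Jg).$$

The gradient with respect to $u_j$ then gives $(\|u_j\|-2)_+\le g+7\sum\phi'(\tilde f_l)=O(Jg)$. Finally, $\tilde f_j\le\|u_j\|+1$ implies

$$(\tilde f_j)_+\le3\phi'(\tilde f_j)+(\|u_j\|-2)_+=O(Jg).$$

Each of the $2J$ summands of $G$ is therefore $O(J^2g^2)$. ∎

### B.3 The Hard Instances

Write $A\lesssim B$ if $A\le\lambda^{O(1)}B$. Let $P$ be a large constant power of $\lambda$, on which the factors hidden in $\lesssim$ do not depend. Let $C_0$ be a large absolute constant. We choose $C_0$ first, then $P$, then the constant $C$ of the theorem.

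**Parameters.** Set

$$k=\lceil C_0\lambda\rceil,\qquad1/q=\lceil10^6k/r_f\rceil,\qquad N=\lfloor\min\{1/q,\ d/P^3\}\rfloor.$$

Then $N\ge10^6k$ and $J=O(\lambda)$. Define two gradient scales $\gamma_i$, risk scales $E_i$ and length scales $\rho_i$ by

$$\gamma_1=\frac{q\sqrt N}P,\qquad\gamma_2=\Big(\frac{PC_0e}{e_0}\Big)^{1/\alpha},\qquad E_i=\frac{e_0\gamma_i^\alpha}P,\qquad\rho_i=\frac{E_i}{L\gamma_i}.$$

Thus $E_2=C_0e$. Also $\gamma_1^2=\bar r$ and $\gamma_2^{-2}=\Gamma$ up to powers of $\lambda$. The hypothesis $\bar r\,\Gamma\ge\lambda^C$ gives $\gamma_2\le\gamma_1\le1/P$, hence $E_2\le E_1$ and $\rho_2\le\rho_1$. Finally, let

$$M=\Big\lfloor\Big(\frac{\min\{1,\beta\rho_1/L\}}{P\gamma_2}\Big)^2\Big\rfloor.$$

Since $\beta\rho_1/L=\kappa\gamma_1^{\alpha-1}/(2P)$ and $\mathcal R(\bar r)\ge\bar r$, we have

$$40\le M\le\Gamma,\qquad M\ge40\lambda^{-C}\mathcal R(\bar r)\Gamma.\tag{7}$$

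**An estimation problem at each address.** Let $\hat w=(w,1)/\sqrt{1+\|w\|^2}$ and $\varphi(w)=\hat w^{\otimes D}$. Put $n_0=Q(2m+1)$. For $\|w\|,\|w'\|\le6$, direct expansion gives $1-\langle\hat w,\hat w'\rangle^2\ge\|w-w'\|^2/37^2$. We can thus choose $2\le D=O(\lambda)$ so that, for such $w,w'$,

$$\|w-w'\|>\tau/2\ \Longrightarrow\ |\langle\varphi(w),\varphi(w')\rangle|\le1/(5n_0).\tag{8}$$

Let $A_1,\dots,A_M$ be independent matrices with $p_0$ rows and i.i.d. $\mathcal N(0,1/p_0)$ entries. Set

$$\bar A=M^{-1/2}\sum_jA_j,\qquad h_j=A_j\varphi,\qquad h=\bar A\varphi.$$

Let $\eta=1/P$. In the *strict version*, used for the last claim of the theorem, let $\eta=1/(PM)$ instead. Call the matrices *good* if, for all $j,j'$ and all tensor products $a,a'$ of $D$ unit vectors,

$$|\langle A_ja,A_{j'}a'\rangle-\mathbf 1_{j=j'}\langle a,a'\rangle|\le\eta,\qquad|\langle\bar Aa,\bar Aa'\rangle-\langle a,a'\rangle|\le\eta.$$

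Each expression is a $2D$-linear form. Its supremum is at most twice its maximum over $1/(4D)$-nets in each argument. Bernstein's inequality and a union bound show that the matrices are good with probability at least $0.99$, for some $p_0=O((Dm\log D+\lambda)/\eta^2)$.

Directional derivatives of $\varphi$ of order at most two are sums of $O(D^2)$ bounded tensor products. For good matrices, it follows that:

- $\|h_j\|,\|h\|\le2$, and the first two derivatives of these maps are $\lesssim1$;
- the functions $\|h\|^2-1$ and $\langle h_j,h_{j'}\rangle$, for $j\ne j'$, are bounded by $\eta$, and their first two derivatives are $\lesssim\eta$.

**The losses.** Write $\theta=(\rho_1x,\rho_1z,\rho_2v)$ with $v\in\mathbb R^{p_0}$. The dimension is $\lesssim N/\eta^2$, and so is at most $d$ in both versions. We pad with unused coordinates.

Let $R=C_0\rho_1/\rho_2$. Take a smooth $1$-Lipschitz radial map $\chi$ that is the identity on the ball of radius $R$, with $\|\chi\|\le2R$ and $\|\nabla^2\chi\|=O(1/R)$. Put $\omega=(\gamma_1/\gamma_2)^{2-\alpha}\ge1$ and

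$$W(v)=\tfrac12\|v\|^2+\tfrac\omega2(\|v\|-3)_+^2.$$

Let $b\in\{\pm1\}^N$. Records are indexed by $(i,j,j')\in[1/q]\times[M]^2$, and we call $i$ the *group*. The loss of a record is

$$E_1\Big[\tfrac12\|x\|^2-\frac{b_ix_i}{q\sqrt N}+G(x,z)\Big]+E_2\Big[W(v)-\sqrt M\langle\chi(v),h_j(w)\rangle+\tfrac12c_{jj'}(w)\Big].$$

The term $b_ix_i$ is omitted for $i>N$. We take $c_{jj'}=1$, except in the strict version, where

$$c_{jj'}=\|h_j\|^2+M\mathbf 1_{j\ne j'}\langle h_j,h_{j'}\rangle.$$

The average of this last expression over $(j,j')$ is $\|h\|^2$.

The request deletes all records of a set $F\subset[N]$ of $k$ groups, a fraction $kq\le r_f$ of the data. Before and after deletion, the risk is, up to an additive constant,

$$E_1(X+G)+E_2(Y+\zeta),\qquad X=\tfrac12\|x-x^*\|^2,\qquad Y=W(v)-\langle\chi(v),h(w)\rangle+\tfrac12\|h(w)\|^2.$$

Here $\zeta=(1-\|h\|^2)/2$, or $\zeta=0$ in the strict version. Before deletion, $x^*=b/\sqrt N$. After deletion, its coordinates in $F$ are set to zero and the others are divided by $1-kq$. In both cases $\|x^*-b/\sqrt N\|\le1/500$.

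For large $C_0$, the function $Y$ is $\frac12$-strongly convex in $v$, with minimum $0$ at $v=h(w)$. Hence $Y\ge\|v-h\|^2/4$. By Lemma B.2, the excess risk differs from

$$Z:=E_1(X+G)+E_2Y$$

by at most $\eta E_2$, and equals $Z$ in the strict version.

**Lemma B.3.** *For good matrices and all $b,F$, the instance is admissible. In the strict version, it is strictly admissible.*

*Proof. Smoothness.* We have

$$\omega E_2/\rho_2^2=E_1/\rho_1^2=2P\beta\gamma_1^{2-\alpha}/\kappa.$$

All terms except the one containing $\chi$ are therefore smooth in $\theta$ with constant $\lesssim P\beta/\kappa$. For the term containing $\chi$, the choice of $R$ bounds every block of the Hessian by

$$\lesssim\sqrt M\,E_2/(\rho_1\rho_2)=\sqrt M\,L\gamma_2/\rho_1\le\beta/P.$$

Since $\kappa\ge\lambda^C$, the total is at most $\beta$.

*Gradient bound.* On the initial sublevel set, $Z\lesssim E_1$. Hence $\|x\|\lesssim1$, $G\lesssim1$ and $E_2W\lesssim E_1$. A nonnegative $\beta'$-smooth function $f$ satisfies $\|\nabla f\|^2\le2\beta'f$. So the terms in $\|x\|^2$, $G$ and $W$ have $\theta$-gradients $\lesssim E_1/\rho_1=L\gamma_1\le L/P$, as does the term in $c_{jj'}$. The term in $b_ix_i$ has gradient norm $L/P$. The term containing $\chi$ has gradient $\lesssim\sqrt M\,L\gamma_2\le L/P$. The total is at most $L$.

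*Łojasiewicz inequality.* Let $L\gamma$ be the norm of the $\theta$-gradient of the risk. Put $\gamma'=\gamma+\eta\gamma_2$, or $\gamma'=\gamma$ in the strict version. We use the three blocks of the gradient in turn.

- The $v$-block gives $\|\nabla_vY\|\le\gamma/\gamma_2$, so $\|v-h\|\le2\gamma/\gamma_2$.
- We have $\|\nabla_wY\|\lesssim\|\chi(v)-h\|\le\|v-h\|$, $\|\nabla\zeta\|\lesssim\eta$ and $E_2/\rho_1\le L\gamma_2$. The $z$-block then gives $\|\nabla_zG\|\lesssim\gamma'/\gamma_1$. By Lemma B.2, $G\lesssim(\gamma'/\gamma_1)^2$.
- Since $\|\nabla_xG\|\lesssim\sqrt G$, the $x$-block gives $X\lesssim(\gamma'/\gamma_1)^2$.

If $\|v\|\le3$, then $Y=\frac12\|v-h\|^2\lesssim\min\{1,(\gamma/\gamma_2)^2\}\le(\gamma/\gamma_2)^\alpha$.

If $\|v\|>3$, the radial derivative of $Y$ is at least $1+\omega(\|v\|-3)$. So $\gamma\ge\gamma_2$ and $\omega(\|v\|-3)\le\gamma/\gamma_2$. Also $Y\lesssim1+\omega(\|v\|-3)^2$ and $E_2/(\omega\gamma_2^2)=E_1/\gamma_1^2$.

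In both cases,

$$E_2Y\lesssim E_2(\gamma/\gamma_2)^\alpha+E_1(\gamma/\gamma_1)^2.$$

Combining these bounds with $Z\lesssim E_1$ gives

$$Z\lesssim E_2(\gamma/\gamma_2)^\alpha+E_1\min\{1,(\gamma'/\gamma_1)^2\}\lesssim e_0\gamma'^\alpha/P.$$

For large $P$, the excess risk is therefore at most $\frac12e_0\gamma^\alpha+e/4$, which implies (1). In the strict version, the term $e/4$ is absent. ∎

### B.4 Proof of Theorem 4.3

Suppose that a scheme has expected unlearning cost at most $M/40$ on all these admissible instances. Draw $b$ and $F$ uniformly and draw the Gaussian matrices, all independently. To define the run for all matrices, stop training after $Q$ queries and unlearning after $M/4$ queries, with an arbitrary output if stopped.

**Step 1: accuracy forces a valid address.** By Markov's inequality, with probability at least $0.79$ the matrices are good, the run is not stopped, and the excess risk is at most $10e$. On this event, $X+G$ and $Y$ are at most $10/C_0+\eta$. For large $C_0$ and $P$, Lemma B.2 then gives

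$$\|w\|\le6,\qquad\|v-h(w)\|\le\tfrac1{100},\qquad\|\mathrm{dec}(w^{(s)})-b/\sqrt N\|\le\tfrac1{50}\ \text{ for some tape }s.\tag{9}$$

Let $\mathcal W$ be the span of $\varphi$ and its first partial derivatives at all addresses queried in training. It has dimension at most $n_0$ and does not depend on $F$. Call an address $w$ *familiar* if $\|w\|\le6$ and the projection of $\varphi(w)$ onto $\mathcal W$ has squared norm at least $1/2$.

**Step 2: an unfamiliar address is too expensive.** A query to record $(i,j,j')$ depends on the matrices only through $A_j$ and $A_{j'}$, applied to $\varphi$ and its first derivatives at the queried address. Reveal all these vectors to the algorithm. Let $\mathcal W_j$ be the span of the inputs on which $A_j$ has been revealed by the end of the run.

Condition on $b$, $F$, the algorithm's coins and everything revealed. By induction over the queries and rotational invariance, the restrictions of the $A_j$ to $\mathcal W_j^\perp$ remain independent Gaussian matrices.

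Unlearning touches at most $M/2$ matrices, and $\mathcal W_j\subset\mathcal W$ for the others. If the output address has $\|w\|\le6$ and is not familiar, then $h(w)$ is conditionally Gaussian with covariance $\sigma^2I/p_0$, where

$$\sigma^2=\frac1M\sum_j\operatorname{dist}(\varphi(w),\mathcal W_j)^2\ge\frac14.$$

A ball has the largest Gaussian measure when it is centered at the mean. So $\|v-h(w)\|\le1/100$ has conditional probability at most $\mathbb P[\chi^2_{p_0}\le p_0/2500]\le0.05$.

Thus, with probability at least $0.74$, the matrices are good, (9) holds, and the output address is familiar.

**Step 3: familiar addresses reveal the deleted bits.** Suppose that $5n_0$ familiar addresses were pairwise more than $\tau/2$ apart. By (8), the Gram matrix of their features would have operator norm at most $2$. Their squared projections onto $\mathcal W$ would then sum to at most $2n_0$. By definition they sum to at least $5n_0/2$, a contradiction. Hence fewer than $5n_0$ balls of radius $\tau/2$ cover the familiar addresses.

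For each ball and each tape $s$, choose an address in the ball that satisfies the last condition of (9) for this $s$, if there is one. Record its decoded vector $y$. This gives a list of at most $10n_0$ vectors, independent of $F$.

Each listed $y$ is within $1/50$ of $b/\sqrt N$. So it has at most $N/100$ coordinates with $b_iy_i\le1/(2\sqrt N)$. By Hoeffding's inequality for sampling without replacement, the probability that some listed vector has at least $k/4$ such coordinates in $F$ is at most

$$10n_0\exp(-k/10)\le0.01.$$

By Lemma B.1(2), the decoded vector of a familiar output satisfying (9) is within $1/(4\sqrt N)$ of a listed vector. Define the event

$$\mathcal E=\big\{\text{some }w^{(s)}\in\mathcal V\text{ has }b_i\,\mathrm{dec}(w^{(s)})_i>0\text{ for at least }3k/4\text{ indices }i\in F\big\}.$$

We have shown that, with probability at least $0.73$, the matrices are good and the scheme's output satisfies $\mathcal E$.

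**Step 4: unlearning forbids this.** Fix good matrices, the set $F$ and the bits outside $F$. These determine the retained records, and hence the reference law $\nu$. For any fixed output, $\mathcal E$ has probability at most $2\exp(-k/8)$ over the uniform bits $(b_i)_{i\in F}$.

Apply Definition 3.2 for each value of these bits and average. The probability that the matrices are good and $\mathcal E$ holds is at most

$$2\exp(\varepsilon-k/8)+\delta\le0.51.$$

This contradicts Step 3. The expected cost therefore exceeds $M/40$ on some instance, and (7) completes the proof. ∎

## Appendix C. Proof of Corollary 4.4

**Part 1.** Here $\bar\Gamma\le2\Gamma$. The bounds for unlearning follow from Theorems 4.1–4.3, and the upper bound for retraining follows from Theorem 4.1.

For the retraining lower bound, we use the standard two-point argument. Choose a rational $\eta$ between $4(8e/e_0)^{1/\alpha}$ and $5(8e/e_0)^{1/\alpha}$. Since $\Gamma$ is large, $\eta\le1/2$. In one coordinate, take

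$$\ell(\theta,\xi)=\frac a2\theta^2-\frac L4\xi\theta,\qquad a=\frac{L^2\eta^2}{256e}\le\frac{2\beta}\kappa\le\beta,$$

on a large, randomly ordered dataset of signs with mean $\eta$ or $-\eta$.

The initial excess risk is $8e$. On the initial sublevel set, the sample gradients are at most $L$ and $|\mathcal L_S'|\le L\eta/4$. The excess risk there is

$$8e\Big(\frac{4|\mathcal L_S'|}{L\eta}\Big)^2\le8e\Big(\frac{4|\mathcal L_S'|}{L\eta}\Big)^\alpha\le e_0\Big(\frac{|\mathcal L_S'|}L\Big)^\alpha,$$

so Assumption 3.1 holds in its strict form. An output of the wrong sign has excess risk at least $8e$. An accurate method therefore finds the sign of the mean with probability at least $7/8$, which takes $\Omega(\eta^{-2})=\Omega(\Gamma)$ queries.

**Part 2.** If $d\,r_f^2/\varepsilon^2<r_f$, then $k^*=K$ in Appendix A.3, and no query is made.

Otherwise $r_f\le\bar r/\varepsilon^2$, so $r_fn_{K-1}\le1/2$. Train $\lceil\log_2(4e_0/(e\delta))\rceil$ independent copies of LVR. On a request, return the first copy that owns no index in $U$, or $0$ if there is none. The latter has probability at most $e\delta/(4e_0)$.

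Conditionally on owning no index in $U$, a copy has exactly the law of training on $S_r$. The scheme is therefore $(0,\delta)$-unlearning, and its expected excess risk is at most $5e/8+e/4\le e$. ∎
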